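# Ignore That! Irrelevant Atoms and the Power of Edge Principles

Claude

*Autonomous unpublished manuscript*

## Abstract

Belardinelli and Bolander (2023) describe the large event models of their attention logic syntactically: each accessibility relation is the largest one validating a modal formula. We ask which updates have short descriptions of this kind. The answer depends on how many atoms are *irrelevant* to the update. We first show that the number of boxes needed to define a relation is exactly the Boolean rank of its complement. We then consider a single-agent arrow update with $n$ arrows, previously claimed to have a linear description. With $k\le\log n$ irrelevant atoms, describing it up to bisimulation takes $\Theta(2^k\cdot 2^{n/2^k})$ boxes, so each irrelevant atom roughly takes a square root. With polynomially many irrelevant atoms, the language becomes universal. Up to bisimilar outcomes, polynomial-size descriptions without dynamic modalities capture exactly the propositional event models that an unambiguous exponential-time machine can print from an input of polynomial length. Box depth two suffices, and at that depth it is coNEXP-hard to decide whether the largest relation exists.

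**Keywords:** Dynamic Epistemic Logic; Syntactic Event Models; Edge Principles; Succinctness; Boolean Rank

## 1 Introduction

An agent who watches a scene learns about the things she attends to, and learns nothing about the rest. That takes one sentence to say, but the corresponding event model of Dynamic Epistemic Logic (DEL) is exponentially large. Belardinelli and Bolander [3] therefore specify it by *edge principles*, which say that if an event has one property, then all events accessible from it have another. Their *syntactic event models* turn this into a general method. The events are conjunctions of literals, the principles form a modal formula, and the edges are the largest relation that makes the formula true everywhere.

Now consider an agent who overestimates herself. She keeps only those worlds in which she attends to at least one of the things that she actually misses. This also takes one sentence to say, and with $n$ things to attend to, it is an arrow update [12] with $n$ arrows. How many edge principles does it take? We will see that it takes $2^n$ if the language contains only the $n$ atoms concerned. But add one unrelated atom, say that a gorilla is passing by, and about $2^{n/2}$ principles suffice. The update is still the same, and it conveys nothing new about the gorilla. What helps is that an event can either mention the gorilla or leave it out.

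This paper asks which updates have short descriptions, and how that depends on such *idle* atoms. First, we determine the number of boxes needed to define a given relation (Theorem 3.1). Nesting boxes never lowers it. Second, we allow any description that has the right effect up to bisimulation. For single-agent updates that delete arrows according to the valuations at their ends, and that treat any two source valuations differently, we determine the cost for every number of idle atoms (Theorem 4.3). One more idle atom can at best take the square root of the cost, and the update above essentially achieves this (Theorem 4.4). Third, we allow polynomially many idle atoms and characterise the polynomial-size descriptions that contain no dynamic modalities (Theorem 5.5). Here nesting gives access to exponential-time computation, which the instruction to take the largest relation carries out.

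These results bear on two issues raised in [3]. One is the comparison with arrow updates. Over a fixed vocabulary, syntactic event models can be exponentially longer than even the basic arrow updates. With idle atoms, they are at most polynomially longer than descriptions in *any* formalism for propositional event models that can be expanded in exponential time. The other issue is whether updates can be computed efficiently straight from their descriptions. With nested boxes, this is NEXP-hard already on a Kripke model with one world.

## 2 Syntactic Event Models

### 2.1 Kripke Models and Dynamics

A *vocabulary* is a finite set of atoms. Attention atoms need no special treatment here. We use the usual DEL language with belief operators $B_a$, for $a$ in a finite set $Ag$, and call a formula *static* if it has no dynamic modality. A valuation $u\subseteq P$ is identified with the conjunction of literals over $P$ that describes it. Logarithms are binary.

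Kripke models $\mathcal M=(W,R,V)$ have arbitrary accessibility relations. An *event model* $\mathcal E=(E,Q,pre,E_d)$ has a finite set of events, a relation $Q_a$ for each agent, preconditions, and a set of designated events. It is *propositional* if its preconditions are. The product $\mathcal M\otimes\mathcal E$ consists of the pairs $(w,e)$ with $w\vDash pre(e)$, with the valuation of $w$ and componentwise accessibility. The model $\mathcal E$ is *applicable* at $w$ if exactly one designated event $e$ has a true precondition there. The updated model is then pointed at $(w,e)$.

**Definition 2.1 (Implementation).** Let $\mathcal E$ be an event model over $P$ and $\mathcal H$ one over $X\supseteq P$. We say that $\mathcal H$ *implements* $\mathcal E$ if, in every pointed Kripke model over $X$ where $\mathcal E$ is applicable, $\mathcal H$ is applicable and the two pointed updates are bisimilar. The atoms in $X\setminus P$ are *idle*.

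Idle atoms have arbitrary truth values in the input, and the bisimulation must respect them.

**Definition 2.2 (Filter).** Let $P\ne\emptyset$ and $T\subseteq 2^P\times 2^P$. The *filter* $\mathcal U(T)$ is the single-agent event model with relation $T$ whose events are the valuations of $P$. Each is designated and is its own precondition.

A filter keeps all worlds, and it keeps an arrow iff the valuations at its ends are related by $T$. Call a set of the form $A\times B$ a *rectangle*. A single-agent arrow update with $s$ arrows and propositional conditions [12] is a filter whose relation is a union of $s$ rectangles.

**Example 2.3.** Let $P=\{p_1,\dots,p_n\}$. The update from the introduction is the filter of
$$K_n=\{(u,v): v\not\subseteq u\}.$$
Its $i$-th arrow leads from $\neg p_i$ to $p_i$.

### 2.2 Language

The event language of [3] is built from *tests* $\mathsf e\Rightarrow\varphi$ and $\varphi\Rightarrow\mathsf e$, using Boolean connectives and one modality $\Box$, with dual $\Diamond$. At an event $e$, the tests state that $pre(e)\to\varphi$, respectively $\varphi\to pre(e)$, is valid. A *literal test* is a test $\mathsf e\Rightarrow\ell$ with $\ell$ a literal.

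By a *conjunction* we mean a consistent conjunction of literals, identified with its set of conjuncts. Each is its own precondition. Every set of conjunctions over a vocabulary is definable by a Boolean combination of literal tests. Given a set $E$ of conjunctions, a *solution* of $\psi$ is a relation $Q\subseteq E^2$ that makes $\psi$ true at all events. It is the *largest* solution if it contains all others.

**Definition 2.4 (Syntactic Event Model, [3]).** A *syntactic event model* over $X$ is a tuple $\mathcal G=(\psi_E,(\psi_a)_{a\in Ag},\psi_d)$. It induces the following event model.

- $E$ is the set of conjunctions over $X$ that satisfy $\psi_E$, and $E_d$ is the set of those that also satisfy $\psi_d$. Both formulas are evaluated without edges.
- $Q_a$ is the largest solution of $\psi_a$ on $E$ if it exists, and is empty otherwise.

We say that $\mathcal G$ implements whatever its induced model implements. Its *size* is $|X|$ plus the total length of its formulas. The *box number* of a formula is its number of distinct subformulas of the form $\Box\chi$.

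An *edge principle* is a formula $\alpha\to\Box\beta$ with $\alpha,\beta$ box-free. A conjunction of edge principles is *flat*, and $\mathcal G$ is flat if all its $\psi_a$ are. A flat formula always has a largest solution. It consists of the pairs $(e,f)$ such that, for each principle, $e\vDash\alpha$ implies $f\vDash\beta$.

## 3 Counting Edge Principles

We start with the events held fixed. The *Boolean rank* of a relation is the least number of rectangles of which it is the union. One edge principle forbids one rectangle. The following theorem shows that no other use of a box does better.

**Theorem 3.1.** *Let $E$ be a set of conjunctions and $Q\subseteq E^2$. The least box number of a formula with largest solution $Q$ equals the Boolean rank of $E^2\setminus Q$. It is attained by a flat formula with literal tests.*

*Proof.* If $E^2\setminus Q=\bigcup_{i\le m}A_i\times B_i$, define $A_i$ and $B_i$ by box-free formulas $\alpha_i$ and $\beta_i$. Then $Q$ is the largest solution of $\bigwedge_i(\alpha_i\to\Box\neg\beta_i)$.

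Conversely, let $Q$ be the largest solution of $\psi$, whose boxed subformulas are $\Box\chi_1,\dots,\Box\chi_m$. Evaluating under $Q$, put
$$A_i=\{e:e\vDash\Box\chi_i\},\qquad B_i=\{f:f\nvDash\chi_i\},\qquad Q'=E^2\setminus\bigcup_i A_i\times B_i .$$
Clearly $Q\subseteq Q'$. We show by induction that each subformula of $\psi$ has the same extension under $Q$ and $Q'$. Only boxes need an argument. If $\Box\chi_i$ holds at $e$ under $Q$, then $e\in A_i$, so no $Q'$-successor of $e$ lies in $B_i$. If it fails, then some $Q$-successor lies in $B_i$, and this is also a $Q'$-successor. By induction, $B_i$ is the set where $\chi_i$ fails under $Q'$, which settles both cases.

Thus $Q'$ is a solution, and so $Q'=Q$. ∎

**Example 3.2 (Attention).** Consider the propositional attention model of [3, Def. 3.5] for $n\ge1$ revealed literals. An event $e$ specifies a subset $S(e)$ of these literals and, for each agent, an attended subset $att_a(e)\subseteq S(e)$. The principles Attentiveness and Inertia use $2n$ boxes to say that
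$$(e,f)\in Q_a\quad\text{iff}\quad S(f)=att_a(f)=att_a(e).$$
The optimal number is the least $m$ with $\binom m{\lfloor m/2\rfloor}\ge2^n$, which is $n+\frac12\log n+O(1)$.

This follows by the argument of [8] for the complement of an identity matrix. For each set $S$, choose an event $e_S$ with $S(e_S)=att_a(e_S)=S$. Given a cover of the non-edges, let $I(S)$ index the rectangles whose first side contains $e_S$. For $S\ne S'$, a rectangle containing $(e_S,e_{S'})$ has its index in $I(S)\setminus I(S')$. So the sets $I(S)$ form an antichain, and Sperner's theorem gives the lower bound. Conversely, given such an antichain, let $A_i=\{e:i\in I(att_a(e))\}$, and let $B_i$ consist of the events with no predecessor in $A_i$. These rectangles cover the non-edges, because all predecessors of an event have the same attended set.

**Example 3.3 (Overestimation).** Every pair $(u,u)$ is a non-edge of $K_n$. If a rectangle of non-edges contains both $(u,u)$ and $(v,v)$, then $u\subseteq v\subseteq u$. So defining $K_n$ takes $2^n$ boxes.

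This contradicts the last part of the proof of [3, Prop. 6.5], which proposes the formula $\bigvee_i(\neg\,\mathsf e\Rightarrow p_i\to\Box\,\mathsf e\Rightarrow p_i)$ for this relation. For $n\ge2$, that formula has no largest solution. An event containing no $p_i$ may see all events containing $p_1$, or all events containing $p_2$, but not both sets. Single-agent succinctness itself is unharmed, since the complement of $K_n$ has a linear description and $2^n$ distinct rows.

## 4 Idle Atoms

Example 3.3 leaves open whether some other event model with the same effect has a short description. Such a model might want several events for one valuation, and idle atoms can supply them.

Let the idle atoms be $r_1,\dots,r_k$. The *label* of a conjunction is the string in $\{0,1\}^k$ that records which idle atoms it mentions, with either sign. Bit $j$ of the label is expressed by $(\mathsf e\Rightarrow r_j)\vee(\mathsf e\Rightarrow\neg r_j)$.

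**Lemma 4.1 (Copies).** *Let all preconditions of $\mathcal E$ be valuations of $P$. Give each event $x$ a label $\lambda(x)$, with different labels for events with the same precondition. A* copy *of $x$ is a conjunction $pre(x)\wedge\sigma$, where $\sigma$ is a conjunction of idle literals with label $\lambda(x)$. Replace each event by its copies, which inherit its edges and its designation. The resulting model implements $\mathcal E$.*

*Proof.* In a world satisfying $pre(x)$, exactly one copy of $x$ is true. In any other world, none is. So applicability is unchanged and the products are isomorphic. ∎

### 4.1 The Exact Cost of a Filter

Let $b_k(T)$ be the least box number of $\psi_a$ among the syntactic event models that implement $\mathcal U(T)$ with $k$ idle atoms. All tests and all box depths are allowed. Write $T[u]=\{v:(u,v)\in T\}$ and $N(v)=\{u:(u,v)\notin T\}$. We say that $T$ has *distinct rows* if $u\mapsto T[u]$ is injective, as it is for $K_n$.

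**Definition 4.2.** For $t\ge1$, let $\rho_t(T)$ be the least $m$ for which there are sets $A_1,\dots,A_m\subseteq2^P$ and index sets $I(v,j)$ such that
$$N(v)=\bigcap_{j=1}^{t}\ \bigcup_{i\in I(v,j)}A_i\qquad\text{for all }v. \tag{1}$$

Thus $\rho_1(T)$ is the Boolean rank of the complement of $T$.

**Theorem 4.3.** *For every $T$ we have $b_k(T)\le\rho_{2^k}(T)$, witnessed by a flat model with literal tests. If $T$ has distinct rows, equality holds.*

*Proof.* Let $t=2^k$.

($\le$) Assume (1), and identify $1,\dots,t$ with the labels. Take events $(v,j)$ with precondition $v$ and label $j$, designated iff $j=1$. Put an edge from $(u,j')$ to $(v,j)$ iff $u\notin\bigcup_{i\in I(v,j)}A_i$. Such an edge exists for some $j$ iff $(u,v)\in T$. Hence forgetting $j$ is a bisimulation from the update by this model to the update by $\mathcal U(T)$.

Now pass to copies. The non-edges are a union of $m$ rectangles, the $i$-th given by the conditions $u\in A_i$ and $i\in I(v,j)$. Theorem 3.1 supplies the formula.

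($\ge$) Let $\mathcal G$ implement $\mathcal U(T)$ with box number $m$ and induced relation $Q$. Let $\mathcal M$ have the valuations of $P$ as worlds, with all idle atoms false and with the total accessibility relation. Then $\mathcal M\otimes\mathcal U(T)$ is isomorphic to $(2^P,T)$.

Let $e_u$ be the designated event of $\mathcal G$ that is true at $u$. Call a world of $\mathcal M\otimes\mathcal G$ *live* if it is reachable in zero or more steps from some $(u,e_u)$. A live world $(u,e)$ is bisimilar to some world of $(2^P,T)$, and its valuation forces this world to be $u$. The back and forth conditions give
$$T[u]=\{v: v\vDash f\text{ for some }f\text{ with }(e,f)\in Q\}. \tag{2}$$

Suppose that $(u,e)$ is live and $u'\vDash e$. Then $(u',e)$ is live too. Indeed, either $e$ is designated, so that $e=e_{u'}$, or $(u,e)$ has a live predecessor, which also sees $(u',e)$. The right side of (2) depends only on $e$, so $T[u]=T[u']$ and hence $u=u'$. Thus $e$ mentions every atom of $P$. It mentions idle atoms only negatively. It follows that each set $L(v)=\{f:(v,f)\text{ is live}\}$ has between $1$ and $t$ members.

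By (2), $u\in N(v)$ iff $(e_u,f)\notin Q$ for all $f\in L(v)$. Since $T$ has distinct rows, it is nonempty. So $Q$ is nonempty, and is therefore a largest solution. By Theorem 3.1, its complement has the form $\bigcup_{i\le m}A_i\times B_i$. Consequently,
$$N(v)=\bigcap_{f\in L(v)}\ \bigcup_{i\,:\,f\in B_i}\{u:e_u\in A_i\}.$$
After repeating terms if necessary, this has the form (1). ∎

The lower bound used only one Kripke model, and that model is S5. So it also holds when implementations need only be correct on S5 inputs.

### 4.2 What One Idle Atom Buys

**Theorem 4.4 (Square-root law).** *Let $t=2^k$.*

1. *If $T$ has distinct rows, then $b_{k+1}(T)\ge\sqrt{b_k(T)}$.*
2. *If $T$ is a union of $n$ rectangles and $t\le n$, then $b_k(T)\le 2t\cdot2^{n/t}$.*
3. *If $t\le n$, then $b_k(K_n)\ge\frac t3\cdot2^{n/t}$.*

*Proof.* By Theorem 4.3, we may work with $\rho$.

(1) Take a representation with $m$ sets and $2t$ unions, and group the unions in pairs. The intersection of a pair is a union of sets $A_i\cap A_{i'}$. There are at most $m^2$ such sets, so $\rho_t\le\rho_{2t}^2$.

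(2) Let $T=\bigcup_{i\le n}C_i\times D_i$. Split the indices into blocks $J_1,\dots,J_t$ of size at most $\lceil n/t\rceil$. For $Y\subseteq J_j$, put $A_{j,Y}=2^P\setminus\bigcup_{i\in Y}C_i$. There are at most $t\,2^{\lceil n/t\rceil}$ such sets, and
$$N(v)=\bigcap_j A_{j,\{i\in J_j\,:\,v\in D_i\}}.$$

(3) For $K_n$ we have $N(v)=\{u:u\supseteq v\}$. Assume (1) with $m$ sets. Since $v\in N(v)$, we can choose from each $I(v,j)$ an index $i$ with $v\in A_i$. The chosen indices form a set $F(v)$ of size at most $t$, and
$$v\in\bigcap_{i\in F(v)}A_i\subseteq N(v).$$
If $F(v)=F(v')$, then $v\in N(v')$ and $v'\in N(v)$, so $v=v'$. Thus $F$ is injective. In particular $m\ge n\ge t$, and
$$2^n\le\sum_{i\le t}\binom mi\le(3m/t)^t. \qquad ∎$$

For $K_n$, each principle in the upper bound has length $O(\lceil n/t\rceil+k)$. It says that if the source contains all $p_i$ with $i\in Y$, then no target has label $j$ and has exactly these true atoms in block $J_j$. We obtain a threshold.

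**Corollary 4.5.** *The filters $\mathcal U(K_n)$ have implementations of polynomial size with $k(n)\le n$ idle atoms iff $k(n)\ge\log n-\log\log n-O(1)$. With $\lfloor\log n\rfloor$ idle atoms, size $O(n\log n)$ suffices.*

When $P$ consists of ordinary atoms, the language of [3] already contains $n$ idle ones, namely the attention atoms. So the claim discussed in Example 3.3 can be repaired, up to implementation and a logarithmic factor.

### 4.3 An Update That Needs Many Idle Atoms

Logarithmically many idle atoms are not always enough. To show this, we use the following rigidity theorem from a recent preprint of Cao, Qi and Wang [6]. Only Theorem 4.6 depends on it.

> There is an $\varepsilon>0$ such that, for all large $n$, every matrix over $\mathbb F_3$ of rank at most $2^{\sqrt n}$ differs from the $2^n\times2^n$ matrix $\big((-1)^{|u\cap v|}\big)_{u,v}$ in at least $\varepsilon4^n$ entries.

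**Theorem 4.6.** *Let $|P|=n\ge 2$ and $T_n=\{(u,v):|u\cap v|\text{ is odd}\}$. The filters $\mathcal U(T_n)$ have flat implementations of polynomial size with $\lceil n/\log n\rceil$ idle atoms. All their implementations of polynomial size have $\Omega(\sqrt n/\log n)$ idle atoms.*

*Proof.* For the upper bound, split $P$ into $k=\lceil n/\log n\rceil$ blocks of size at most $\lceil\log n\rceil$, and use the events of Theorem 4.3. For each block $j$ and each subset $Y$ of it, take this principle: if the source's true atoms in block $j$ are exactly $Y$, then every target $v$ has a label of odd weight whose $j$-th bit is $|Y\cap v|\bmod2$. A suitable label exists iff $|u\cap v|$ is odd. Parity has formulas of quadratic length, so the total size is polynomial.

For the lower bound, we use polynomial approximation [16, 17]. The rows of $T_n$ are distinct. Let $t=2^k$ and assume (1) with $m=b_k(T_n)$. Let $Z_{ij}$ be the 0/1 matrix of the rectangle $A_i\times\{v:i\in I(v,j)\}$. Entry by entry, the matrix of $T_n$ is $\bigvee_j\neg\bigvee_iZ_{ij}$.

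For independent uniformly random linear forms $L_1,\dots,L_d$ over $\mathbb F_3$, the polynomial $1-\prod_h(1-L_h^2)$ has degree at most $2d$. On any fixed Boolean input, it computes the disjunction with error probability at most $3^{-d}$. Fix an integer $c$ with $2\cdot3^{-c}<\varepsilon$. Use $d=k+c$ for the $t$ inner disjunctions and $d=c$ for the outer one. Each entry is then wrong with probability less than $\varepsilon$, so some choice of forms makes fewer than $\varepsilon4^n$ errors. Finally, apply $y\mapsto1-2y$.

A polynomial of degree $D$, applied entrywise to $q$ matrices of rank at most $r$, gives rank at most $(qr+1)^D$. The rigidity theorem therefore yields
$$2^{\sqrt n}<\big(2^k(m+1)^{2(k+c)}+1\big)^{2c}.$$
Hence $(k+1)\log(m+1)=\Omega(\sqrt n)$, and the claim follows when $m$ is polynomial in $n$. ∎

## 5 Universality

We now allow polynomially many idle atoms, several agents, and arbitrary propositional event models. Name the events by strings in $\{0,1\}^l$, giving unused names the precondition $\bot$. The model is then determined by three predicates:

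- $\mathrm{Pre}(x,u)$: the valuation $u$ satisfies $pre(x)$;
- $\mathrm{Edge}(a,x,y)$: the pair $(x,y)$ is in $Q_a$;
- $\mathrm{Des}(x)$: the event $x$ is designated.

Their truth tables make up the *table* of the model.

**Definition 5.1.** A *family* is a sequence $(\mathcal E_n)$ of propositional event models with $|P|$, $|Ag|$ and $l$ polynomial in $n$. It is *circuit-presented* if the three predicates have Boolean circuits of polynomial size. It is *printable* if there are a nondeterministic Turing machine and inputs $\alpha_n$ of polynomial length such that, on $\alpha_n$, all runs halt within $2^{\mathrm{poly}(n)}$ steps, exactly one run accepts, and that run prints the table of $\mathcal E_n$.

We will show that these two notions correspond to flat and to nested principles. This takes three lemmas.

### 5.1 Turning Edges into Events

By Theorem 3.1, the edges of a succinctly described model must be simple. We therefore move the difficulty into the set of events.

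A *key* is a valuation or an event name. We code keys by strings of a common length that keep the two kinds apart. A *step* is a tuple $s=(a,\kappa,x,y,v)$ of an agent, a key, two event names and a valuation. We call it an $a$-step, and set $in(s)=\kappa$, $out(s)=y$ and $pre(s)=v$. It is *legal* for $\mathcal E$ if

- $\mathrm{Edge}(a,x,y)$ and $\mathrm{Pre}(y,v)$ hold, and
- either $\kappa=x$, or $\kappa$ is a valuation and both $\mathrm{Des}(x)$ and $\mathrm{Pre}(x,\kappa)$ hold.

For each valuation $u$ we also have a *start event* $\langle u\rangle$, with precondition $u$ and $out(\langle u\rangle)=u$. Let $\mathcal E^\sharp$ consist of the start events, which are designated, and the legal steps. It has an $a$-edge from $e$ to $f$ iff $f$ is an $a$-step with $in(f)=out(e)$.

**Lemma 5.2.** *Over any vocabulary containing $P$, the model $\mathcal E^\sharp$ implements $\mathcal E$.*

*Proof.* The model $\mathcal E^\sharp$ is always applicable. Between the two products, relate $(w,\langle u\rangle)$ to $(w,x)$ if $x$ is the only designated event of $\mathcal E$ whose precondition holds at $w$. For a legal step $s$, relate $(w,s)$ to $(w,out(s))$.

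Suppose $(w,e)$ is related to $(w,x)$. The $a$-successors of $e$ are exactly the steps $(a,out(e),x,y,v)$ with $\mathrm{Edge}(a,x,y)$ and $\mathrm{Pre}(y,v)$. For a start event, this uses the uniqueness of $x$. A successor $w'$ of $w$ fixes $v$. So the $a$-successors of $(w,e)$ correspond one-to-one to the $a$-successors $(w',y)$ of $(w,x)$, and corresponding worlds are related. ∎

Keys can be compared by few principles. For a box-free $\gamma$ and equally long lists $\vec x,\vec y$ of box-free formulas, define
$$\mathrm{Match}(\gamma;\vec x,\vec y)=\bigwedge_j\Big(\big(x_j\to\Box(\gamma\to y_j)\big)\wedge\big(\neg x_j\to\Box(\gamma\to\neg y_j)\big)\Big).$$
It says that the string $\vec y$ at every $\gamma$-successor equals the string $\vec x$ at the current event.

### 5.2 Computing with the Largest Solution

It remains to select the legal steps, which may take exponential time. A *constraint system* has Boolean variables named by the strings in $\{0,1\}^q$, and constraints $\theta(z_1,z_2,z_3)$ with $\theta$ a ternary Boolean function. A circuit *describes* the system if it recognises the tuples $(\theta,z_1,z_2,z_3)$ that belong to it. We order assignments pointwise. We use the succinct Cook–Levin theorem (cf. [15]) in the following form.

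**Lemma 5.3.** *Fix a nondeterministic machine. Given an input $\alpha$ and numbers $\tau,h$ in unary, one can construct in polynomial time a circuit describing a constraint system with these properties. Its satisfying assignments are pairwise incomparable, and they correspond one-to-one to the accepting runs on $\alpha$ of length at most $2^\tau$. For $s\in\{0,1\}^h$, the variable $z_s=0\cdots0s$ holds bit $s$ of the output.*

*Proof.* Take the standard tableau circuit of the machine, with the nondeterministic choices as inputs. Its gates have names of polynomial length, and its wiring is decidable in polynomial time. Use one variable for each input and gate, and one constraint for each gate. Require acceptance, and set all unused choice bits and variable names to $0$. An accepting run then determines exactly one assignment. Finally, give each variable a partner constrained to be its negation. This makes distinct satisfying assignments incomparable. ∎

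Fix $P$, $Ag$ and $l$, and code steps as $h$-bit strings, so that each step $s$ has a variable $z_s$.

**Lemma 5.4.** *From these parameters and a circuit describing a constraint system, one can construct in polynomial time a syntactic event model $\mathcal G$ with literal tests and box depth two. It is always applicable, and the following hold.*

1. *Suppose the system has exactly one satisfying assignment, and this sets $z_s=1$ for exactly those steps $s$ that are legal for $\mathcal E$. Then $\mathcal G$ implements $\mathcal E$.*
2. *Suppose the satisfying assignments are pairwise incomparable and there are at least two. Then no $\psi_a$ has a largest solution.*

*Proof.* The idea is that an event stores a bit by having or lacking an edge to a special event.

*Events.* Some events are *cells*, and each cell has a *port* in $\{1,2,3\}$. The *main cells* have port 1. They are the copies of all start events and of all steps, legal or not. For each variable $z$ and each $i\in\{1,2,3\}$, there is also a *variable cell* $(z,i)$ with port $i$.

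Let $\Sigma$ be the following system of constraints on cells:

- $\theta((z_1,1),(z_2,2),(z_3,3))$, for each given constraint $\theta(z_1,z_2,z_3)$;
- $(z,1)=(z,2)=(z,3)$, for each variable $z$;
- $f=(z_s,2)=(z_s,3)$, for each copy $f$ of a step $s$;
- $f=1$, for each copy $f$ of a start event, with fixed dummy arguments of ports 2 and 3.

The $i$-th argument of each constraint has port $i$. Every satisfying assignment of the given system extends uniquely to one of $\Sigma$, and all satisfying assignments of $\Sigma$ arise in this way.

The remaining events are one *sink* and one *checker* for each constraint of $\Sigma$. They are not cells. The designated events are the copies of start events, so $\mathcal G$ is always applicable.

*Coding.* An initial part of each label gives the kind and port of the event. The label of a cell also records its step, valuation or variable. Cells use only $P$ and the first $k_0$ idle atoms, for a polynomial $k_0$. The *address* of a cell lists the values of all literal tests over these atoms, and so it determines the cell.

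A circuit of polynomial size recognises the members of $\Sigma$, each given as a truth table and three addresses. The label of a checker records these data and the values of all gates of that circuit. A Boolean formula of polynomial length verifies such a label gate by gate.

Variable cells, checkers and the sink are conjunctions of positive idle literals only, so each of them is a single event. Thus $\psi_E$ and $\psi_d$ can be written as Boolean combinations of literal tests, of polynomial length. The same holds for the kinds and fields used below.

*Principles.* Put $\mathit{on}=\Box\neg\mathit{sink}$ and $\mathit{val}_i=\Diamond(\mathit{port}_i\wedge\mathit{on})$. Let $\psi_a$ be the conjunction of two formulas:

- **Checking:**
$$\mathit{checker}\to\Big(\theta(\mathit{val}_1,\mathit{val}_2,\mathit{val}_3)\wedge\bigwedge_{i=1}^3\big(\Diamond\mathit{port}_i\wedge\mathrm{Match}(\mathit{port}_i;\mathit{arg}_i,\mathit{address})\big)\Big).$$
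- **Stepping:**
$$\mathit{main}\to\Big(\Box\big(\mathit{sink}\vee(\mathit{step}_a\wedge\mathit{on})\big)\wedge\mathrm{Match}(\neg\mathit{sink};\mathit{out},\mathit{in})\Big).$$

Here $\mathit{arg}_i$ is the $i$-th address in the checker's label, and $\theta(\cdots)$ is a disjunction of eight cases that reads the truth table from that label. The box depth is two.

*From solutions to assignments.* For a solution $Q$, let $g_Q(c)=1$ iff the cell $c$ has no edge to the sink. By Checking, a checker sees exactly one cell of port $i$, namely its $i$-th argument. So $\mathit{val}_i$ is the value of $g_Q$ on that argument, and $g_Q$ satisfies $\Sigma$.

*From assignments to solutions.* For $g$ satisfying $\Sigma$, let $Q_g$ consist of all pairs $(e,f)$ that meet three conditions:

- (i) If $e$ is a cell and $f$ is the sink, then $g(e)=0$.
- (ii) If $e$ is a checker and $f$ is a cell of port $i$, then $f$ is the $i$-th argument of $e$.
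- (iii) If $e$ is a main cell and $f$ is not the sink, then $f$ is a copy of an $a$-step, $g(f)=1$, and $in(f)=out(e)$.

No pair falls under two of these conditions. Hence, under $Q_g$, a cell $c$ satisfies $\mathit{on}$ iff $g(c)=1$, and the cells seen by a checker are exactly its arguments. Checking holds because $g$ satisfies $\Sigma$, and Stepping holds by (iii). So $Q_g$ is a solution.

Moreover, every solution $Q$ is contained in $Q_{g_Q}$. Its pairs meet (i) by the definition of $g_Q$, (ii) by Checking, and (iii) by Stepping.

*Conclusion.* In case 1, $\Sigma$ has just one satisfying assignment $g$, so $Q_g$ is the largest solution. The assignment $g$ is the same for all agents. The main cells with value 1 are exactly the copies of events of $\mathcal E^\sharp$, and they include all designated events. By (i) and (iii), no edge leaves this set, and the edges within it are those inherited from $\mathcal E^\sharp$. Lemmas 4.1 and 5.2 show that $\mathcal G$ implements $\mathcal E$.

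In case 2, suppose $Q$ is a largest solution. For every $g$ satisfying $\Sigma$ we have $Q\supseteq Q_g$, so $g_Q\le g$, and so $g_Q=g$ by incomparability. This is impossible for two different assignments $g$. ∎

### 5.3 The Characterisation

**Theorem 5.5.**

1. *Every circuit-presented family has flat implementations of polynomial size with literal tests. Conversely, flat syntactic event models of polynomial size with literal tests induce circuit-presented families.*
2. *Every printable family has implementations of polynomial size with literal tests and box depth two. Conversely, syntactic event models of polynomial size with static tests, of any box depth, induce printable families.*

*Proof.* (1) Legality of a step is decided by a circuit of polynomial size. Label each event of $\mathcal E^\sharp$ by its code and, for a step, by the values of the gates of this circuit. A formula $\psi_E$ of polynomial length then defines the set of copies, and $\psi_d$ selects the copies of start events. Put
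$$\psi_a=(\top\to\Box\,\mathit{step}_a)\wedge\mathrm{Match}(\top;\mathit{out},\mathit{in}),$$
and apply Lemmas 4.1 and 5.2.

For the converse, name conjunctions by $2|X|$ bits. Membership in $E$ and $E_d$, truth of a conjunction, and membership in the largest solution of a flat formula are all decided by evaluating Boolean formulas of polynomial length.

(2) Extend the printing machine deterministically, so that it outputs the string whose bit $s$ says whether $s$ is a legal step. It still takes exponential time and has exactly one accepting run. Apply Lemma 5.3 and Lemma 5.4(1).

For the converse, let the input be $\mathcal G_n$ together with the numbers $|Q_a|$ in binary. These numbers are at most $9^{|X|}$, so the input has polynomial length. The machine lists all conjunctions and evaluates all tests. This takes exponential time, since validity of static formulas is in PSPACE [11]. It thus obtains $E$ and $E_d$.

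If $|Q_a|=0$, then $Q_a$ is known. Otherwise the machine guesses a relation bit by bit, and rejects unless it is a solution with exactly $|Q_a|$ edges. A nonempty $Q_a$ contains every solution, so precisely one guess succeeds. The machine then prints the table. ∎

In particular, with static tests and enough idle atoms, any box depth can be reduced to two at polynomial cost.

The constructions of Lemmas 5.3 and 5.4 take polynomial time. So any formalism whose descriptions can be expanded into tables in deterministic exponential time translates into syntactic event models in polynomial time. Generalized arrow updates [13] and edge-conditioned event models [4] with propositional conditions need only part (1): pairing each event with a valuation gives a circuit presentation.

For filters, the theorem can be put in terms of complexity classes. Regard a sequence $(T_n)$ of relations on $n$-bit valuations as a language. It is in UEXP/poly if some nondeterministic machine running in time $2^{\mathrm{poly}(n)}$, when given suitable advice of polynomial length, has one accepting run on members and none on non-members. Nothing is required for other advice.

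**Corollary 5.6.** *The filters $\mathcal U(T_n)$ have implementations of polynomial size*

1. *that are flat and use literal tests iff $(T_n)\in\mathrm{NP/poly}$;*
2. *that use static tests iff $(T_n)\in\mathrm{UEXP/poly}$.*

*Proof.* ($\Rightarrow$) Equation (2) did not use distinctness of rows. It shows that $(u,v)\in T_n$ iff a designated event true at $u$ has an edge to an event true at $v$, with idle atoms false. In case 1, guess the two events and check them in polynomial time. In case 2, print the table and search it.

($\Leftarrow$) In case 1, write $T_n=\{(u,v):\exists y\,C_n(u,v,y)\}$ with circuits $C_n$ of polynomial size. Take events $(v,y)$ with precondition $v$, designated iff $y=0\cdots0$. Put an edge from $(u,y')$ to $(v,y)$ iff $C_n(u,v,y)$ holds. Forgetting $y$ shows that this model implements the filter over any larger vocabulary, and Theorem 5.5(1) applies.

In case 2, give a machine the advice and the number $|T_n|$. It guesses a relation of that size bit by bit, along with an accepting run for each member. Exactly one guess succeeds. So the filters are printable, and Theorem 5.5(2) applies. ∎

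Nesting never saves a box on a fixed set of events, by Theorem 3.1. It does save length, unless the polynomial hierarchy collapses. For if every depth-two model had a polynomially larger flat implementation with literal tests, then $\mathrm{coNP}\subseteq\mathrm{UEXP/poly}=\mathrm{NP/poly}$, which implies a collapse [18].

**Corollary 5.7.** *Consider single-agent syntactic event models $\mathcal G$ with literal tests and box depth two. Deciding whether $\psi_a$ has a largest solution is coNEXP-hard. Deciding whether $[\mathcal G]B_a\bot$ holds in a reflexive one-world model is NEXP-hard.*

*Proof.* Let $L\in\mathrm{NEXP}$. Let $\mathcal E$ have a single designated event, with precondition $\top$ and a loop. Consider a machine that outputs the legality bits for $\mathcal E$ and then guesses a bit. On $0$ it accepts. On $1$ it runs a machine for $L$ on its input $\alpha$. Apply Lemmas 5.3 and 5.4.

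If $\alpha\notin L$, there is exactly one accepting run. The largest solution exists, $\mathcal G$ implements $\mathcal E$, and $[\mathcal G]B_a\bot$ is false. If $\alpha\in L$, there are at least two accepting runs. There is no largest solution, so $Q_a=\emptyset$ and $[\mathcal G]B_a\bot$ is true. ∎

By contrast, an edge of a flat model with literal tests can be checked in polynomial time. This makes the flat fragment the natural place for the direct product update proposed in [3].

## 6 Related and Future Work

Syntactic event models are due to Belardinelli and Bolander [3], who conjecture that they can be more succinct than generalized arrow updates. Our results concern the opposite direction and the overall reach of the language. The earlier succinctness results for arrow updates [9, 12], succinct event models [7] and edge-conditioned event models [4] compare these formalisms with explicit event models by counting events, and [4] also translates generalized arrow updates into edge-conditioned ones. Behnke et al. [2] compare symbolic representations of Kripke models. We know of no earlier lower bound on the size of syntactic event models, nor of a characterisation of the short ones.

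Auxiliary atoms are used to name events in [7] and [10]. There they are fresh variables of the representation. The language of [3] deliberately has no event names. Lemma 4.1 recovers them from ordinary atoms of unknown truth value, and Section 4 measures what each such atom is worth.

Several of our tools are borrowed. The relation $Q'$ in Theorem 3.1 is defined as in the largest filtration [5]. Example 3.3 is a fooling-set argument. Representation (1) is a two-parameter form of $\Sigma_2$ communication complexity [1], and the passage from rigidity to such lower bounds is Razborov's [16]. Recording gate values is Tseitin's encoding, and supplying a cardinality as advice is the familiar census technique. Unique binary addresses are also the source of NEXP-hardness for description logics with keys [14]. What Lemma 5.4 adds is that the computation yields a *largest* relation and leaves no trace in the updated beliefs.

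Three questions remain open. The first is to close the gap between $\sqrt n/\log n$ and $n/\log n$ in Theorem 4.6. The second is to extend Theorem 4.3 to filters with repeated rows, where an event may omit relevant atoms too. The third is to determine how Theorem 5.5 changes when tests may contain dynamic modalities.
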